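\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal A_h}

\begin{document}

\begin{center}
{\Large\bf Sharp rates of convergence in the matrix approach\\ to the fractional calculus}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.} Kolokoltsov and Shishkina approximate the derivative of order $\alpha\in(0,1)$ with respect to a function $g$ by the power of a two-band matrix. For the grid step $h$, their error bound is $h^{\alpha/(p+1)}$ if the underlying semigroup grows like $t^p$ on $C^2$, and $(\ln\frac1h)^{-\alpha}$ if it grows exponentially. We find the best possible bounds under these growth conditions, for increasing $g$ on a half-line with $1/g'$ and its derivative bounded. For polynomial growth the rate is $h$, $h\ln\frac1h$, $h^{2\alpha/p}$ or $h^\alpha$, according as $p<2\alpha$, $p=2\alpha$, $2\alpha<p<2$ or $p\ge2$. Each rate is attained by a real-analytic $g$. For any faster growth the error is exactly of order $(\ln\frac1h)^{-2-\alpha}$. We then replace the two-band matrix by an arbitrary bounded Markov generator on the grid. Its power never has error $o(h)$, and in explicit examples it cannot improve the rates $h^{2\alpha/p}$, $h^\alpha$ or $(\ln\frac1h)^{-2-\alpha}$ for two orders at once. For one prescribed order, however, we construct a generator which turns the logarithmic rate into a power of $h$.

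\section{Introduction}

The fractional derivative with respect to a function $g$ (see \cite{SKM}, \S 18.2) is a fractional power of a semigroup generator. If $-D$ generates a strongly continuous contraction semigroup $T_t$ and $0<\alpha<1$, then Balakrishnan's formulas \cite{Bal,Yos} give, for $f$ in the domain of $D$,
\begin{equation}\label{Bal}
D^\alpha f=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{f-T_tf}{t^{1+\alpha}}\,dt
=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\lambda^{\alpha-1}w_\lambda\,d\lambda,
\qquad w_\lambda=f-\lambda(\lambda+D)^{-1}f .
\end{equation}

On the half-line $[0,\infty)$ we take
$$
D=-\frac{d}{dg}=-v(x)\frac{d}{dx},\qquad v=\frac1{g'} .
$$
Then $T_tf(x)=f(X_t(x))$, where $X_t$ is the flow of $\dot X=v(X)$, so that $g(X_t(x))=g(x)+t$. Let $\|\cdot\|$ be the sup-norm. Let $C^2_\infty$ be the space of $C^2$ functions vanishing at infinity together with two derivatives, with the norm $\|f\|_2=\|f\|+\|f'\|+\|f''\|$. Throughout the paper we assume the following.

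\begin{itemize}
\item[\bf (G)] The function $v\in C^1[0,\infty)$ is positive for $x>0$, and $v$, $v'$ are bounded. The operators $T_t$ preserve $C^2_\infty$, and $\sup_{t\le1}\|T_t\|_2<\infty$.
\end{itemize}

Boundedness of $v$ is needed for $C^2_\infty$ to lie in the domain of $D$. The requirement on $T_t$ follows from the others if $v''$ is bounded or $\inf v>0$. We say that $g$ is of {\bf Hadamard type} if $v(0)=0<v'(0)$, as for $g=\ln x$ near the origin.

Put $x_k=kh$ and $\tau_k=g(x_{k+1})-g(x_k)$ for $k=0,1,\dots$, and let $\pi_h$ be the restriction to this grid. Kolokoltsov and Shishkina \cite{KS} proposed to approximate $D^\alpha$ by the power of the two-band matrix
\begin{equation}\label{A}
(\A u)_k=a_k(u_k-u_{k+1}),\qquad a_k=1/\tau_k .
\end{equation}
If $v(0)=0$, then $\tau_0=\infty$ and $a_0=0$. On functions vanishing for $x\ge x_n$ only the upper left $n\times n$ block acts. Up to a reflection of the $x$-axis, this block is the matrix of \cite{KS}.

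More generally, a matrix $Q$ on the grid is of {\bf Markov type} if
$$
Q_{kj}\le0\quad(j\ne k),\qquad \sum_jQ_{kj}\ge0,\qquad \sup_kQ_{kk}<\infty .
$$
Thus $-Q$ generates a Markov chain, possibly with killing, and $Q^\alpha$ is defined on bounded sequences by \eqref{Bal}. Its error is
$$
E_\alpha(Q)=\sup_{\|f\|_2\le1}\|Q^\alpha\pi_hf-\pi_hD^\alpha f\| .
$$

Theorems 2 and 5 of \cite{KS} bound $E_\alpha(\A)$ from above in terms of the growth of $\|T_t\|_2$. Our aim is to determine how far these bounds can be improved. Under (G) the answer is as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
growth of $\|T_t\|_2$ & bound of \cite{KS} & sharp bound\\ \hline
$O(t^p)$, \ $0\le p<2\alpha$ & $h^{\alpha/(p+1)}$ & $h$\\
$O(t^p)$, \ $p=2\alpha$ & $h^{\alpha/(p+1)}$ & $h\ln\frac1h$\\
$O(t^p)$, \ $2\alpha<p<2$ & $h^{\alpha/(p+1)}$ & $h^{2\alpha/p}$\\
$O(t^p)$, \ $p\ge2$ & $h^{\alpha/(p+1)}$ & $h^{\alpha}$\\
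not polynomially bounded & $(\ln\frac1h)^{-\alpha}$ & $(\ln\frac1h)^{-2-\alpha}$
\end{tabular}
\end{center}

In the first and last rows the order is exact for every $g$. In each of the other rows it is attained, for all small $h$, by a real-analytic $g$. We also prove that $E_\alpha(Q)\ge ch$ for every matrix of Markov type, with no assumption on its bandwidth or on its closeness to $D$. For explicit $g$, no such matrix improves any of the last three rows for two values of $\alpha$ at once. In the last row an improvement for one value is possible.

Let us describe the closest earlier work. For $g(x)=x$ the matrix $\A^\alpha$ is the Gr\"unwald--Letnikov matrix of Podlubny \cite{Pod}, and its first order of accuracy is classical \cite{Lub,BKS}. In the variable $g$, the general matrix $\A^\alpha$ is the generalized convolution quadrature of Lopez-Fernandez and Sauter \cite{LS} based on the implicit Euler method. Banjai and Makridakis \cite{BM} and Guo and Lopez-Fernandez \cite{GL} studied its error through resolvents, and our Lemma \ref{L1} follows their idea. Their estimates concern a finite range of $g$, with smoothness measured in the variable $g$. Here the range is infinite, smoothness is measured in $x$, and $\sup_k\tau_k$ need not tend to zero.

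The dichotomy in Proposition \ref{P1} is a version for flows of the growth gap of Polterovich and Sodin \cite{PS}. We derive it from Glaeser's inequality \cite{Gla}. The bound $E_\alpha(Q)\ge ch$ is an analogue for fractional powers of Godunov's barrier \cite{God}. The last step of its proof adapts the variance argument of Aldous and Shepp \cite{AS}.

The second section shows on an example how accuracy is lost. The third section contains two lemmas on the error, and the fourth describes the possible growth of $T_t$. The fifth and sixth sections treat polynomial and exponential growth. The seventh section proves the lower bounds for matrices of Markov type, and the eighth constructs a matrix adapted to one order.

Below, $c$ and $C$ are positive constants which may depend on $g$ and on the orders, but not on $h$, $f$ or $Q$. The sign $\asymp$ means a two-sided bound with such constants. The step $h$ is always sufficiently small.

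\section{Illustrative example: slow cells}

Write $f_k=f(x_k)$ and $w^h_\lambda=\pi_hf-\lambda(\lambda+\A)^{-1}\pi_hf$. Wherever $v>0$, the equations $(\lambda+D)w_\lambda=Df$ and $(\lambda+\A)w_\lambda^h=\A\pi_hf$ read
\begin{equation}\label{ode}
w_\lambda'=f'+\frac{\lambda w_\lambda}{v},\qquad
w^h_{\lambda,k}=\frac{f_k-f_{k+1}+w^h_{\lambda,k+1}}{1+\lambda\tau_k}.
\end{equation}
For $v(x_k)>0$ and $j>k$ put
$$
y_{kj}=\sum_{i=k}^{j-1}\tau_i,\qquad V_{kj}=\sum_{i=k}^{j-1}\tau_i^2,\qquad
\Pi_{kj}(\lambda)=\prod_{i=k}^{j-1}\frac1{1+\lambda\tau_i}.
$$
Solving \eqref{ode}, we get for $n>k$
\begin{equation}\label{rec}
\begin{aligned}
w_\lambda(x_k)&=-\int_{x_k}^{x_n}f'(\xi)e^{-\lambda(g(\xi)-g(x_k))}d\xi+e^{-\lambda y_{kn}}w_\lambda(x_n),\\
w^h_{\lambda,k}&=\sum_{j=k+1}^n(f_{j-1}-f_j)\Pi_{kj}(\lambda)+\Pi_{kn}(\lambda)w^h_{\lambda,n}.
\end{aligned}
\end{equation}
If $f$ has compact support, the last terms vanish for large $n$. Then \eqref{Bal} gives
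\begin{equation}\label{err}
(\A^\alpha\pi_hf-\pi_hD^\alpha f)_k=\frac{-1}{\Gamma(1-\alpha)}\sum_{j>k}\int_{x_{j-1}}^{x_j}f'(\xi)
\Big[J_{kj}+y_{kj}^{-\alpha}-(g(\xi)-g(x_k))^{-\alpha}\Big]d\xi,
\end{equation}
where
$$
J_{kj}=\frac1{\Gamma(\alpha)}\int_0^\infty\lambda^{\alpha-1}\big(\Pi_{kj}(\lambda)-e^{-\lambda y_{kj}}\big)d\lambda .
$$

The flow goes from $x_k$ to $x_j$ in time $y_{kj}$. The chain generated by $-\A$ needs a random time with mean $y_{kj}$, variance $V_{kj}$ and Laplace transform $\Pi_{kj}$. The term $J_{kj}$ is the error caused by this randomness.

For example, let $g(x)=-1/x$ on $(0,3]$. Let $f$ be nonincreasing, with $f=1$ on $[0,1]$ and $f=0$ on $[2,\infty)$. Then $\tau_i=1/(hi(i+1))$, so the cell $[x_1,x_2]$ alone takes about half of the travel time from $x_1$ to $[1,2]$. The substitution $\lambda=hs$ in \eqref{err} yields
$$
\lim_{h\to0}h^{-\alpha}(\A^\alpha\pi_hf-\pi_hD^\alpha f)_1
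=\frac{\sin\pi\alpha}{\pi}\int_0^\infty s^{\alpha-1}\Big[\prod_{i=1}^\infty\Big(1+\frac{s}{i(i+1)}\Big)^{-1}-e^{-s}\Big]ds>0 .
$$
So a few slow cells, far from the region where $f$ varies, produce an error of order $h^\alpha$.

\section{Error of the power of a two-band matrix}

The first lemma will give the upper bounds. Let $\Omega_n(\lambda)$ be the supremum of the oscillations of $w_\lambda$ over the cells $[x_k,x_{k+1}]$, $k\ge n$.

\begin{lemma}\label{L1}
For $f\in C^2_\infty$ and $k\ge n$ we have $|w^h_{\lambda,k}-w_\lambda(x_k)|\le\Omega_n(\lambda)$. Consequently,
$$
|(\A^\alpha\pi_hf-\pi_hD^\alpha f)_k|\le\frac{\sin\pi\alpha}{\pi}\int_0^\infty\lambda^{\alpha-1}\Omega_n(\lambda)\,d\lambda .
$$
\end{lemma}

\begin{proof}
Let $u=(\lambda+D)^{-1}f$, so that $Du=w_\lambda$. Then $(\A\pi_hu)_k$ is the mean of $w_\lambda$ over $[x_k,x_{k+1}]$ with respect to $dg$. Hence $(\lambda+\A)\pi_hu=\pi_hf+e$, where $|e_k|\le\Omega_n(\lambda)$ for $k\ge n$. If $v(0)=0$, then $e_0=0$. It follows that $w^h_\lambda-\pi_hw_\lambda=\lambda(\lambda+\A)^{-1}e$. The matrix $\lambda(\lambda+\A)^{-1}$ is upper triangular and stochastic, which proves the first claim. The second follows from \eqref{Bal}.
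\end{proof}

In the next lemma we omit the indices $k,j$ and put $\theta=\max_{k\le i<j}\tau_i/y\in(0,1]$.

\begin{lemma}\label{L2}
For $s>0$,
\begin{equation}\label{prod}
\frac{s^2e^{-s}}{1+\theta s}\le\frac{2y^2}{V}\big(\Pi(s/y)-e^{-s}\big)\le s^2(1+\theta s)^{-1/\theta}.
\end{equation}
In particular, $J\ge cVy^{-2-\alpha}$ always, and $J=\big(\frac{\alpha(\alpha+1)}2+o(1)\big)Vy^{-2-\alpha}$ as $\theta\to0$.
\end{lemma}

\begin{proof}
Put $z_i=s\tau_i/y\le\theta s$ and $u=\sum_i(z_i-\ln(1+z_i))$. Then $\Pi(s/y)=e^{u-s}$, so
$$
ue^{-s}\le\Pi(s/y)-e^{-s}\le u\,\Pi(s/y).
$$
We have $\frac{z^2}{2(1+z)}\le z-\ln(1+z)\le\frac{z^2}2$ for $z\ge0$. By concavity, $\ln(1+z_i)\ge\frac{z_i}{\theta s}\ln(1+\theta s)$, whence $\Pi(s/y)\le(1+\theta s)^{-1/\theta}$. This proves \eqref{prod}. Now integrate against $s^{\alpha-1}ds$. For $\theta\le\frac14$ the right side of \eqref{prod} is at most $s^2(1+s/4)^{-4}$, so dominated convergence applies.
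\end{proof}

\section{From the function $g$ to the growth of the semigroup}

Primes denote derivatives in $x$. Wherever $v(x)>0$,
\begin{equation}\label{flow}
X_t'=\exp\int_0^tv'(X_s)\,ds=\frac{v(X_t)}{v(x)},\qquad X_t''=X_t'\,\frac{v'(X_t)-v'(x)}{v(x)} .
\end{equation}
Moreover,
\begin{equation}\label{norm}
\|T_t\|_2\asymp1+\|X_t'\|^2+\|X_t''\| .
\end{equation}
The upper bound is the chain rule. For the lower bound, apply $T_t$ to functions equal to $\xi-\xi_0$ and $(\xi-\xi_0)^2$ near $\xi_0=X_t(x)$. This also shows that $X_t\in C^2$.

\begin{prop}\label{P1}
Assume (G). If $g$ is not of Hadamard type, then $\|T_t\|_2\le C(1+t^4)$ and
\begin{equation}\label{disp}
\min\{1,X_t(x)-x\}\le Cv(x)(t+t^2),\qquad x,t\ge0 .
\end{equation}
If $g$ is of Hadamard type, then $\|T_t\|_2\ge ce^{2v'(0)t}$, and \eqref{disp} holds for $x\ge1$.
\end{prop}

\begin{proof}
Put $d(x)=X_1(x)-x$. By \eqref{flow} and \eqref{norm}, $d\asymp v$ and $|d'|,|d''|\le K$ for some $K>0$.

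Suppose that $g$ is not of Hadamard type. We claim that $d'\le C\sqrt d$. If $0<d'(x)\le Kx$, this follows from Taylor's formula:
$$
0\le d\big(x-d'(x)/K\big)\le d(x)-d'(x)^2/(2K).
$$
If $v(0)=v'(0)=0$, then $d'(0)=0$, and $d'(x)\le Kx$ everywhere. If $v(0)>0$, the points with $d'(x)>Kx$ lie in $[0,1]$, where $d$ is bounded away from zero. The claim follows.

Integrating $(\sqrt d)'\le C$, we get $v(x+z)\le K_1(v(x)+z^2)$ for $z\ge0$. Fix $x>0$ and put $v_0=v(x)$. There are two cases.

If $K_1t\sqrt{v_0}>1$, then $1/v_0\le K_1^2t^2$. This gives \eqref{disp}, and \eqref{flow} gives $X_t'\le Ct^2$ and $|X_t''|\le Ct^4$.

If $K_1t\sqrt{v_0}\le1$, comparison with the equation $\dot z=K_1(v_0+z^2)$ yields
$$
X_t(x)-x\le\sqrt{v_0}\tan(K_1t\sqrt{v_0})\le2K_1v_0t\le2\sqrt{v_0}.
$$
This gives \eqref{disp} and $v(X_s)\le5K_1v_0$ for $s\le t$, so $X_t'\le C$. By (G), \eqref{flow} and \eqref{norm}, $|v'(X_s(\xi))-v'(\xi)|\le Cv(\xi)$ for $s\le1$ and all $\xi$. Summing along the trajectory, we get $|v'(X_t)-v'(x)|\le C(1+t)v_0$, so $|X_t''|\le C(1+t)$. The bound on $\|T_t\|_2$ now follows from \eqref{norm}.

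If $g$ is of Hadamard type, then $X_t'(0)=e^{v'(0)t}$. The preceding argument applies to the half-line $[1,\infty)$, since $v(1)>0$.
\end{proof}

We record the consequences for $w_\lambda=\lambda\int_0^\infty e^{-\lambda t}(f-T_tf)\,dt$. Let $\|f\|_2\le1$ and $\lambda_0=1+2\|v'\|$. Since $\|(f-T_tf)'\|\le Cte^{\|v'\|t}$, we have
\begin{equation}\label{large}
\|w_\lambda\|\le2\quad(\lambda>0),\qquad \|w_\lambda'\|\le C/\lambda\quad(\lambda\ge\lambda_0).
\end{equation}
At the points $x>0$ where \eqref{disp} holds, $|w_\lambda(x)|\le Cv(x)(\lambda^{-1}+\lambda^{-2})$. At these points \eqref{ode} gives
\begin{equation}\label{small}
|w_\lambda'(x)|\le C/\lambda\qquad(0<\lambda\le\lambda_0).
\end{equation}

\section{Rate of convergence: polynomial growth}

Put
$$
\mathcal R_{\alpha,p}(h)=\begin{cases}
h,&0\le p<2\alpha,\\
h\ln\frac1h,&p=2\alpha,\\
h^{2\alpha/p},&2\alpha<p<2,\\
h^\alpha,&p\ge2 .
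\end{cases}
$$

\begin{theorem}\label{T1}
Assume (G), and let $\|T_t\|_2\le M(1+t^p)$ with $p\ge0$. Then $E_\alpha(\A)\le C\,\mathcal R_{\alpha,p}(h)$ for each $\alpha\in(0,1)$.
\end{theorem}

\begin{proof}
Let $\|f\|_2\le1$. By \eqref{norm}, $\|X_t'\|\le C(1+t^{p/2})$, and so $\|w_\lambda'\|\le C\lambda^{-p/2}$ for $\lambda\le\lambda_0$. By Proposition \ref{P1}, $g$ is not of Hadamard type, so \eqref{small} holds for all $x>0$. With $q=\min\{p/2,1\}$, Lemma \ref{L1} and \eqref{large} give
$$
E_\alpha(\A)\le C\int_0^{\lambda_0}\lambda^{\alpha-1}\min\{1,h\lambda^{-q}\}\,d\lambda+Ch\int_{\lambda_0}^\infty\lambda^{\alpha-2}d\lambda .
$$
The right side is of order $h$ for $q<\alpha$, of order $h\ln\frac1h$ for $q=\alpha$, and of order $h^{\alpha/q}$ for $q>\alpha$.
\end{proof}

To attain these rates we need slow cells on every scale, while keeping control of $X_t''$. For $0<q\le1$ put $\varepsilon(x)=e^{-qx}$ and
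\begin{equation}\label{ex}
b(x)=\varepsilon(x)+\frac{\sin^2x}{(\varepsilon(x)^{4/3}+\sin^2x)^{3/4}},\qquad
v(x)=e^{-x}b(x),\qquad g_q(x)=\int_0^x\frac{d\xi}{v(\xi)} .
\end{equation}

\begin{theorem}\label{T2}
For $0<q\le1$ the real-analytic function $g=g_q$ satisfies (G), and $\|T_t\|_2\le M(1+t^{2q})$ for some $M$. For each $\alpha\in(0,1)$ and all small $h$,
$$
E_\alpha(\A)\ge c\,\mathcal R_{\alpha,2q}(h).
$$
\end{theorem}

\begin{proof}
{\it Step 1: growth of the semigroup.} Write $s=\sin x$ and $\sigma=(\varepsilon^{4/3}+s^2)^{1/2}$, so that $b=\varepsilon+s^2\sigma^{-3/2}$. We have $|\sigma'|\le C$, $|\sigma''|\le C/\sigma$ and $\varepsilon\le\sigma^{3/2}$. Therefore
$$
\varepsilon\le b\le C\sigma^{1/2},\qquad |b'|\le C(\varepsilon+|s|\sigma^{-3/2}),\qquad |b''|\le C\sigma^{-3/2}\le C/\varepsilon .
$$
In particular, $|bb'|\le C$ and $(b')^2\le Cb/\varepsilon$.

Fix $x$ and put $L=e^x$, $\kappa=L^{q-1}$ and $v_t=v(X_t(x))$. Then $1/v_0\le\kappa L^2$, and on $[x,\infty)$
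\begin{equation}\label{vb}
v\le C/L,\qquad |vv'|\le C/L^2,\qquad (v')^2\le C\kappa v,\qquad |v''|\le C\kappa .
\end{equation}
Taking $x=0$, we see that (G) holds. Put $t_*=\min\{t,L\}$ and note that $\kappa t_*\le t^q$.

By \eqref{vb}, $|\frac d{dt}v_t^{-1/2}|\le C\sqrt\kappa$. Suppose that $t\le L$ and $\kappa v_0t^2\le c_0$, with $c_0$ small enough. Then the speed stays comparable to $v_0$ up to time $t$, and \eqref{flow} gives $X_t'\le C$ and $|X_t''|\le C\kappa t_*$.

In all other cases $1/v_0\le C\kappa t_*^2$. Also $v_t\le v_0+Ct_*/L^2$, by the first two bounds in \eqref{vb}. Hence $X_t'\le1+C\kappa t_*$ and
$$
|X_t''|\le\frac{v_t|v'(X_t)|}{v_0^2}+X_t'\frac{|v'(x)|}{v_0}\le C(\kappa t_*)^2+C(1+\kappa t_*)\kappa t_* .
$$
By \eqref{norm}, $\|T_t\|_2\le M(1+t^{2q})$.

{\it Step 2: travel times.} Put $L_n=e^{\pi n}$, $\varepsilon_n=L_n^{-q}$ and $I_n=[\pi n+1,\pi n+2]$. Since
$$
\frac1b\le C\Big(\frac{\varepsilon}{\varepsilon^2+s^2}+|s|^{-1/2}\Big),
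$$
the integrals of $1/b$ over intervals of length $\pi$ are bounded. Thus
\begin{equation}\label{zones}
\begin{aligned}
&g\asymp g'\asymp L_n,\quad |g''|\le CL_n&&\text{on }[\pi n+\tfrac12,\pi n+\tfrac52],\\
&g'\asymp L_n/\varepsilon_n&&\text{on }[\pi n-\varepsilon_n,\pi n+\varepsilon_n].
\end{aligned}
\end{equation}
Consequently, if $x_k\le\pi n$ and $\xi\in I_n\cap[x_{j-1},x_j]$, then
\begin{equation}\label{quad}
y_{kj}\asymp L_n,\qquad |y_{kj}^{-\alpha}-(g(\xi)-g(x_k))^{-\alpha}|\le ChL_n^{-\alpha}.
\end{equation}

{\it Step 3: the case $\alpha<q$.} Choose $n$ and $k$ so that
\begin{equation}\label{nk}
h\le\varepsilon_n<e^{q\pi}h,\qquad x_k\le\pi n<x_{k+1}.
\end{equation}
Then $\tau_k\asymp L_n\asymp h^{-1/q}$. By Lemma \ref{L2}, $J_{kj}\ge cL_n^{-\alpha}$ for all cells $[x_{j-1},x_j]$ meeting $I_n$. Take a nonincreasing $f$ which equals $1$ to the left of $I_n$ and $0$ to the right of it, with $\|f\|_2\le C$. By \eqref{err} and \eqref{quad}, the error at $x_k$ is at least $(c-Ch)L_n^{-\alpha}\asymp h^{\alpha/q}$.

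{\it Step 4: the case $\alpha=q$.} Take $k=0$, and let $n_1\asymp\ln\frac1h$ be the largest $n$ with $\varepsilon_n\ge\sqrt h$. Let $1\le n\le n_1$, and consider the cells $[x_{j-1},x_j]$ meeting $I_n$. Since $g'(x)\le e^{(1+q)x}$, the ratio $\theta$ of Lemma \ref{L2} is at most $Ch/\varepsilon_n\le C\sqrt h$. By \eqref{zones},
$$
V_{0j}\ge c\,\frac{\varepsilon_n}{h}\Big(\frac{hL_n}{\varepsilon_n}\Big)^2=c\,hL_n^{2+\alpha},
$$
while $V_{0j}$ varies by only $O(hL_n^2)$ over these $j$. On the other hand, $y_{0j}$ grows by a factor at least $1+c$ between the first and the last third of $I_n$. By Lemma \ref{L2} there is an $n_0$, independent of $h$, such that for $n_0\le n\le n_1$ each $J_{0j}$ on the first third exceeds each $J_{0j}$ on the last third by at least $ch$.

Fix a smooth $\varphi$ supported in $[1,2]$ which decreases to $-1$ on the first third, is constant on the second, and increases on the last. Let $f(x)=\sum_{n=n_0}^{n_1}\varphi(x-\pi n)$, so that $\|f\|_2\le C$. By \eqref{err} and \eqref{quad}, the error at $x_0$ is at least
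$$
\sum_{n=n_0}^{n_1}(ch-ChL_n^{-\alpha})\asymp h\ln\tfrac1h .
$$

The remaining case $\alpha>q$ is contained in Theorem \ref{T4}, whose proof is independent of this one.
\end{proof}

\begin{remark}\normalfont
The function $g_1$ shows that Theorem \ref{T1} is sharp for every $p\ge2$. If $g'$ is bounded above and away from zero and $g''$ is continuous and bounded, as in Theorem 4(iii) of \cite{KS}, then $p=0$ by \eqref{flow} and \eqref{norm}. In this case Theorems \ref{T1} and \ref{T4} give $E_\alpha(\A)\asymp h$.
\end{remark}

\section{Rate of convergence: exponential growth}

By Proposition \ref{P1}, it remains to consider $g$ of Hadamard type. Put $m=v'(0)$ and $\ell=\ln\frac1h$.

Let $\|f\|_2\le1$ and $r=x_n\in[h,1]$. For $\lambda\le\lambda_0$, formula \eqref{ode} gives $|w_\lambda'|\le C/r$ on $[r,1]$, and \eqref{small} holds on $[1,\infty)$. Together with \eqref{large} this yields
\begin{equation}\label{far}
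\int_0^\infty\lambda^{\alpha-1}\Omega_n(\lambda)\,d\lambda\le C(h^\alpha+h/r).
\end{equation}
Since $v\le Cr$ on $[0,r]$, for $1\le k<n$ and $x_k\le\xi\le r$ we also have
\begin{equation}\label{near}
g(\xi)-g(x_k)\ge c\,\frac{\xi-x_k}{r},\qquad\text{and so}\qquad \int_{x_k}^r\frac{d\xi}{(g(\xi)-g(x_k))^{\alpha}}\le Cr .
\end{equation}

\begin{theorem}\label{T3}
Assume (G), let $g$ be of Hadamard type, and let $0<\alpha<1$. Then $E_\alpha(\A)\asymp\ell^{-2-\alpha}$. Moreover, for every $f\in C^2_\infty$,
$$
\lim_{h\to0}\ell^{2+\alpha}\|\A^\alpha\pi_hf-\pi_hD^\alpha f\|
=\frac{\alpha(\alpha+1)m^\alpha}{2\Gamma(1-\alpha)}\,|f(0)|\sum_{i=1}^\infty\ln^2\Big(1+\frac1i\Big).
$$
\end{theorem}

\begin{proof}
Let $\|f\|_2\le1$. The error at $x_0$ is zero. By Lemma \ref{L1} and \eqref{far}, the error at $x_k$ is $O(\ell^{-4})$ for $k\ge\ell^4$.

Let $1\le k<\ell^4$, and choose a node $r=x_n\sim\ell^{-4}$. Integrate \eqref{rec} against $\lambda^{\alpha-1}d\lambda$. Since $\Pi_{kj}(\lambda)\le(1+\lambda y_{kj})^{-1}$, the first terms in both lines contribute $O(r)$ by \eqref{near}. By Lemma \ref{L1} and \eqref{far}, we may replace $w^h_{\lambda,n}$ by $w_\lambda(r)$. With $y=y_{kn}$, the error at $x_k$ is therefore
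\begin{equation}\label{main}
\frac{\sin\pi\alpha}{\pi y^\alpha}\int_0^\infty s^{\alpha-1}\big(\Pi_{kn}(s/y)-e^{-s}\big)w_{s/y}(r)\,ds+O(\ell^{-4}).
\end{equation}

As $v(x)\sim mx$ at the origin, $\tau_i\sim m^{-1}\ln(1+1/i)$ uniformly for $1\le i<n$. Hence, uniformly in $k$,
$$
y\sim\frac\ell m,\qquad \theta\to0,\qquad V_{kn}=\frac1{m^2}\sum_{i\ge k}\ln^2\Big(1+\frac1i\Big)+o(1).
$$
Lemma \ref{L2} and the bound $\|w_\lambda\|\le2$ now give $E_\alpha(\A)\le C\ell^{-2-\alpha}$.

Next, $|g(r)|=O(\ln\ell)$, so $X_{ty/s}(r)\to\infty$ for fixed $s,t>0$. For a fixed $f$ it follows that
$$
w_{s/y}(r)=f(r)-\int_0^\infty e^{-t}f(X_{ty/s}(r))\,dt\to f(0).
$$
By \eqref{prod} and dominated convergence, \eqref{main} equals
$$
\frac{\sin\pi\alpha}{2\pi}\,\Gamma(2+\alpha)f(0)\frac{V_{kn}}{y^{2+\alpha}}+o(\ell^{-2-\alpha})
$$
uniformly in $k$. The limiting value of $V_{kn}$ is largest for $k=1$. This gives the stated limit, and hence the lower bound for $E_\alpha(\A)$.
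\end{proof}

\section{Lower bounds: arbitrary matrices of Markov type}

The general convergence theorem of \cite{KS} admits approximating generators other than \eqref{A}. We first show that no matrix of Markov type gives more than the first order.

\begin{theorem}\label{T4}
Assume (G), and let $0<\alpha<1$. There is $c>0$ such that $E_\alpha(Q)\ge ch$ for all small $h$ and all matrices $Q$ of Markov type.
\end{theorem}

\begin{proof}
Put $E=E_\alpha(Q)$. We may assume that $E$ is smaller than a suitable constant. We omit $\pi_h$ from the notation. Call a grid function $\phi$ {\it small beyond $j$} if $\|\phi\|\le C$ and $|\phi_k|\le CE$ for $x_k\ge j$.

{\it Step 1: localization.} Let $K=\int_0^\infty\kappa(t)e^{-tQ}dt$, where $\kappa$ is a fixed integrable function with $0\le\kappa(t)\le Ct^{-1-\alpha}$. If $\phi$ is small beyond $j$, then $K\phi$ is small beyond $j+1$.

Indeed, take a smooth $\chi\ge0$ equal to $1$ on $[0,j]$ and to $0$ on $[j+1,\infty)$. For $x_k\ge j+1$ we have $D^\alpha\chi(x_k)=0$. By \eqref{Bal}, $\int_0^\infty t^{-1-\alpha}(e^{-tQ}\chi)_k\,dt\le CE$. It remains to use $|\phi|\le C\chi+CE$. In particular, this applies to $R=(I+Q)^{-1}$.

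{\it Step 2: from $Q^\alpha$ to $Q$.} For $\nu>0$, Cauchy's formula in the plane cut along $(-\infty,0]$ gives
$$
\frac1{z^\alpha-\nu^\alpha}=\frac{\nu^{1-\alpha}}{\alpha(z-\nu)}+\int_0^\infty\frac{\psi(s)\,ds}{s+z},\qquad
\psi(s)=\frac{s^\alpha\sin\pi\alpha}{\pi|s^\alpha e^{i\pi\alpha}-\nu^\alpha|^2}.
$$
Here $0\le\psi(s)\le C\min\{s^\alpha,s^{-\alpha}\}$. Hence $\kappa(t)=\int_0^\infty e^{-st}\psi(s)\,ds\le C\min\{t^{-1-\alpha},t^{\alpha-1}\}$ defines an operator $K$ as in Step 1. Multiply the identity by $(z-\nu)(z^\alpha-\nu^\alpha)/(1+z)$. Substitute $z=Q+\delta I$ by the holomorphic functional calculus, and let $\delta\downarrow0$. We obtain
\begin{equation}\label{inv}
I-(1+\nu)R=\Big[\frac{\nu^{1-\alpha}}\alpha R+K-(1+\nu)RK\Big](Q^\alpha-\nu^\alpha I).
\end{equation}

Let $\mu=3+2\|v'\|$. Fix a nonnegative $u\in C^2_\infty$ with $u=e^{-\mu g}$ on $[1,\infty)$. This is possible because $v\ge ce^{-\|v'\|g}$ there, by \eqref{flow}. On $[1,\infty)$ we have $D^\alpha u=\mu^\alpha u$ and $D^\alpha u^2=(2\mu)^\alpha u^2$. Thus $(Q^\alpha-\mu^\alpha I)u$ and $(Q^\alpha-(2\mu)^\alpha I)u^2$ are small beyond $1$.

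Put $U=(1+\mu)Ru\ge0$. By \eqref{inv} with $\nu=\mu$ and $\nu=2\mu$, the functions
$$
QU-\mu u=u-U\qquad\text{and}\qquad(1+2\mu)R(u^2)-u^2
$$
are small beyond $3$. Let $H=2U\cdot QU-Q(U^2)$, that is,
$$
H_k=\sum_{j\ne k}|Q_{kj}|(U_k-U_j)^2+U_k^2\sum_jQ_{kj}.
$$
Since $RQ=I-R$, we have $RH=2R(U\cdot QU)+R(U^2)-U^2$. Up to terms which are small beyond $4$, this equals $(1+2\mu)R(u^2)-u^2$. Hence $RH$ is small beyond $4$.

{\it Step 3: counting the values of $U$.} Take a node $x_k\in[4,5]$. Then $U_k\ge c$. Since $u$ vanishes at infinity and $U-u$ is small beyond $3$, the nodes with $U_j\ge U_k/2$ lie in a fixed bounded interval. Let $U_k/2=b_0<b_1<\dots<b_N=U_k$, where $b_1,\dots,b_N$ are all the values of $U$ in $(U_k/2,U_k]$. Then $N\le C/h$. Define
$$
\Phi(a)=\sum_{i\ge1:\ b_i\le a}(b_i-b_{i-1})^2 .
$$
By the Cauchy--Schwarz inequality, $\max\Phi=\Phi(U_k)\ge U_k^2/(4N)\ge ch$.

If each of $a,a'$ is a value of $U$ or zero, then $\Phi(a)-\Phi(a')\le(a-a')^2$. Therefore $Q\Phi(U)\le H$. Applying $R$, we get
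$$
\Phi(U_k)-(R\Phi(U))_k\le CE .
$$
On the other hand, $(RU)_k=(Ru)_k+O(E)\le U_k/4+CE$. By Markov's inequality, the $k$-th row of $R$ gives mass at most $2/3$ to the set $\{U>U_k/2\}$. Outside this set $\Phi(U)=0$. Thus $\Phi(U_k)/3\le CE$, and $E\ge ch$.
\end{proof}

For the slower rates we use two orders. Accuracy for both forces the chain to cross a given level at an almost deterministic time, and a slow cell makes this impossible. Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$.

\begin{lemma}\label{L3}
For $0<\alpha<\beta<1$ and $0<\vartheta\le\frac12$ there is $\eta=\eta(\alpha,\beta,\vartheta)\in(0,\vartheta/2]$ with the following property. Let $k\ge1$, $0<\tau\le\min\{\tau_k,Y\}$ and $z=g(x_k)+Y+\tau$, and put
$$
f=\chi\Big(\frac{g-z}{\eta\tau}\Big),\qquad \tilde f=\chi\Big(\frac{g-z-\vartheta Y}{\eta\tau}\Big).
$$
Then every matrix $Q$ of Markov type satisfies
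$$
\max\{Y^\alpha E_\alpha(Q),\,Y^\beta E_\beta(Q)\}\cdot\max\{\|f\|_2,\|\tilde f\|_2\}\ge(\eta\tau/Y)^2 .
$$
\end{lemma}

\begin{proof}
Replacing $g$ by $g/Y$ and $Q$ by $YQ$, we may assume that $Y=1$ and $\tau\le1$. In this proof the constants depend only on $\alpha,\beta,\vartheta$. Put $\delta=\eta\tau$, and suppose that the errors of both orders on $f$ and on $\tilde f$ are at most $\delta^2$.

Let $y_j=z-g(x_j)$ and $F_j(t)=(e^{-tQ}\pi_hf)_j\in[0,1]$. Then $y_k=1+\tau$, and no $y_j$ lies in $(1,1+\tau)$.

Consider a node with $y=y_j\in[\vartheta/2,\infty]$. The function $T_tf(x_j)$ equals $1$ for $t\le y$ and $0$ for $t\ge y+\delta$. Put
$$
\Delta(t)=F_j(t)-T_tf(x_j),\qquad W(t)=y^{\alpha-\beta}t^{-1-\alpha}-t^{-1-\beta}.
$$
By \eqref{Bal}, $|\int_0^\infty W\Delta\,dt|\le C\delta^2$. Outside $[y,y+\delta]$ we have $W\Delta\ge0$, and the integral of $|W|$ over $[y,y+\delta]$ is at most $C\delta^2$. Also $|W(t)|\ge c\min\{1,|t-y|\}$ on $(0,4]$. Therefore
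\begin{equation}\label{clock}
\int_0^4\min\{1,|t-y_j|\}\,\big|F_j(t)-\mathbf 1_{t<y_j}\big|\,dt\le C\delta^2 .
\end{equation}

Let $S=[1+\tau/4,1+3\tau/4]$. We claim that every $F_j$ is within $C\eta^2\tau$ of a constant in $L^1(S)$.
\begin{itemize}
\item For $y_j\ge\vartheta/2$ this follows from \eqref{clock}, since the distance from $y_j$ to $S$ is at least $\tau/4$.
\item For $|y_j|<\vartheta/2$ use $0\le f\le\tilde f$ and apply \eqref{clock} to $\tilde f$, for which $y_j$ becomes $y_j+\vartheta\in(\vartheta/2,1)$.
\item For $y_j\le-\vartheta/2$ we have $f=0$ on $[x_j,\infty)$, so $\int_0^\infty t^{-1-\alpha}F_j\,dt\le C\delta^2$.
\end{itemize}

Let $\zeta=1$ on the left half of $S$ and $\zeta=-1$ on the right half. By the claim, $|\int_S\zeta F_j\,dt|\le C\eta^2\tau$ for all $j$. Since $F_k(t+\tau/2)=\sum_j(e^{-\tau Q/2})_{kj}F_j(t)$, we get
$$
\int_S\zeta(t)F_k(t+\tau/2)\,dt\le C\eta^2\tau .
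$$
But \eqref{clock}, split at $|t-y_k|=\delta$, gives $\int_0^4|F_k-\mathbf 1_{t<1+\tau}|\,dt\le C\delta$. Hence the left side above is at least $\tau/4-C\eta\tau$. For small $\eta$ this is a contradiction.
\end{proof}

\begin{theorem}\label{T5}
Let $0<\alpha<\beta<1$. The following bounds hold for all small $h$ and all matrices $Q$ of Markov type.
\begin{enumerate}
\item[(i)] If $g=g_q$ is given by \eqref{ex}, then
$\max\{h^{-\alpha/q}E_\alpha(Q),\,h^{-\beta/q}E_\beta(Q)\}\ge c$.
\item[(ii)] If $g$ satisfies (G), is of Hadamard type and has $\inf_{x\ge1}v(x)>0$ (for instance, $g=\ln\sinh x$), then
$\max\{\ell^{2+\alpha}E_\alpha(Q),\,\ell^{2+\beta}E_\beta(Q)\}\ge c$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $n,k$ by \eqref{nk}. Take $z=g(\pi n+1)$, $\tau=\min\{\tau_k,(z-g(x_k))/2\}$ and $Y=z-g(x_k)-\tau$. Then $\tau\asymp Y\asymp L_n\asymp h^{-1/q}$. By \eqref{zones}, we can fix $\vartheta$, independent of $h$, so that $z+2\vartheta Y\le g(\pi n+2)$. Then $f$ and $\tilde f$ vary only on $I_n$, and their norms are bounded by \eqref{zones}. Lemma \ref{L3} gives the result.

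(ii) Take $k=1$, $\tau=\tau_1\asymp1$, $z=g(1)$ and $\vartheta=\frac12$. Then $Y\asymp\ell$. The norms of $f$ and $\tilde f$ are bounded because $g'$ and $g''$ are bounded on $[1,\infty)$. Again Lemma \ref{L3} applies.
\end{proof}

Combining this with Theorems \ref{T1}--\ref{T4}, we see in what sense the two-band matrix is optimal.

\begin{corollary}\label{C1}
Let $Q_h$ be any family of matrices of Markov type. In case (i), the relation $E_\alpha(Q_h)=o(E_\alpha(\A))$ holds for at most one $\alpha\in(0,1)\setminus\{q\}$. In case (ii), it holds for at most one $\alpha\in(0,1)$.
\end{corollary}

\section{A matrix adapted to one order}

We now show that the exceptional order in case (ii) of Corollary \ref{C1} can occur. Fix $\alpha\in(0,1)$ and put
$$
\gamma=\Gamma(1-\alpha)^{-1/\alpha},\qquad
N(z)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{e^{-zt}\,dt}{(1+t)^{1+\alpha}},\qquad
\hat\rho(z)=\frac{(\gamma-z)N(z)}{\gamma(\gamma^\alpha-z^\alpha)} .
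$$

\begin{lemma}\label{L4}
The function $\hat\rho$ is the Laplace transform of a probability density $\rho$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
The representation $N(z)=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{s^\alpha e^{-s}}{s+z}\,ds$ continues $N$ to the plane cut along $(-\infty,0]$. Turning the ray of integration by $\pm\pi/4$ shows that $N(z)=O(1/|z|)$ there. Hence $\hat\rho$ is holomorphic in the cut plane and is $O(|z|^{-\alpha})$ at infinity.

The entire function $P(z)=\frac\alpha{\Gamma(1-\alpha)}\int_0^1(1-e^{-zt})t^{-1-\alpha}dt$ is negative for $z<0$. Splitting the scalar form of \eqref{Bal} at $t=1$, we get $z^\alpha=P(z)+\gamma^\alpha-e^{-z}N(z)$. Thus
$$
\hat\rho(z)=\Big(1-\frac z\gamma\Big)e^z\Big(1+\frac{P(z)}{\gamma^\alpha-z^\alpha}\Big).
$$
So $\hat\rho$ is continuous up to each side of the cut, $\hat\rho(0)=1$, and $\psi_1(s)=-\frac1\pi\operatorname{Im}\hat\rho(-s+i0)$ is positive for $s>0$. By Cauchy's formula, $\hat\rho(z)=\int_0^\infty\frac{\psi_1(s)}{s+z}\,ds$. The required density is $\rho(t)=\int_0^\infty e^{-st}\psi_1(s)\,ds$.
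\end{proof}

\begin{theorem}\label{T6}
Assume (G), and let $g$ be of Hadamard type. For each $\alpha\in(0,1)$ there are upper triangular matrices $Q_h$ of Markov type, depending on $\alpha$, such that
$$
E_\alpha(Q_h)\le Ch^{\min\{\alpha,1/2\}} .
$$
\end{theorem}

\begin{proof}
Choose a node $r=x_n\asymp\sqrt h$. Keep the rows $k=0$ and $k\ge n$ of $\A$. By triangularity, Lemma \ref{L1} and \eqref{far}, the error at these nodes is $O(h^\alpha+\sqrt h)$.

For $1\le k<n$ put $y=y_{kn}$, $a=\gamma/y$ and $\rho_y(dt)=\rho(t/y)\,dt/y$. Define the $k$-th row by
$$
(Q_hu)_k=a\Big(u_k-\sum_{j\ge n}p_ju_j\Big),\qquad p_j=\rho_y\{t:\ x_j\le X_t(r)<x_{j+1}\}.
$$
By Lemma \ref{L4}, $Q_h$ is of Markov type.

Let $\|f\|_2\le1$. The $k$-th component of $\pi_hf-\lambda(\lambda+Q_h)^{-1}\pi_hf$ is
$$
\frac a{\lambda+a}\Big(f_k-\sum_{j\ge n}p_j(f_j-w^h_{\lambda,j})\Big).
$$
Put $F(t)=f(X_t(r))$. Note that $(f-w_\lambda)(X_t(r))=\int_0^\infty\lambda e^{-\lambda s}F(t+s)\,ds$. By Lemma \ref{L1}, the component above differs from
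$$
\tilde w_\lambda=\frac a{\lambda+a}\Big(F(0)-\int_0^\infty\!\!\int_0^\infty\lambda e^{-\lambda s}F(t+s)\,ds\,\rho_y(dt)\Big)
$$
by at most $\frac{2a}{\lambda+a}(r-x_k)+2\Omega_n(\lambda)$. By \eqref{near}, $a^\alpha(r-x_k)\le Cr$. Using \eqref{far}, we obtain
$$
(Q_h^\alpha\pi_hf)_k=\frac{\sin\pi\alpha}\pi\int_0^\infty\lambda^{\alpha-1}\tilde w_\lambda\,d\lambda+O(h^\alpha+\sqrt h).
$$

We claim that
\begin{equation}\label{id}
\frac{\sin\pi\alpha}\pi\int_0^\infty\lambda^{\alpha-1}\tilde w_\lambda\,d\lambda
=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty\frac{F(0)-F(t)}{(y+t)^{1+\alpha}}\,dt .
\end{equation}
Both sides are integrals of $F$ against finite signed measures on $[0,\infty)$, so it suffices to take $F(t)=e^{-zt}$ with $z>0$. The left side is then
$$
a^\alpha-a\,\hat\rho(yz)\,\frac{a^\alpha-z^\alpha}{a-z}=y^{-\alpha}\big(\gamma^\alpha-N(yz)\big),
$$
which equals the right side.

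Finally, integration by parts shows that $D^\alpha f(x_k)$ equals the right side of \eqref{id} minus
$$
\frac1{\Gamma(1-\alpha)}\int_{x_k}^r\frac{f'(\xi)\,d\xi}{(g(\xi)-g(x_k))^{\alpha}} .
$$
This term is $O(r)$ by \eqref{near}.
\end{proof}

\section{Conclusion}

Under condition (G) we have found the worst-case order of the two-band approximation for each polynomial bound on the semigroup, and its exact asymptotics when no such bound holds. The error is $O(h^\alpha)$ unless $g$ is of Hadamard type, in which case it is of order $(\ln\frac1h)^{-2-\alpha}$. No matrix of Markov type has error $o(h)$. In our examples, the rates $h^{2\alpha/p}$, $h^\alpha$ and $(\ln\frac1h)^{-2-\alpha}$ also cannot be improved by a matrix of this type that has to serve two orders.

Two questions about matrices adapted to one order remain open. We do not know whether such matrices can improve the rates of Theorem \ref{T2} for $\alpha\le q$, and in particular remove the logarithm at $\alpha=q$. For $g$ of Hadamard type, we have only located their best rate between $h$ and $h^{\min\{\alpha,1/2\}}$.

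\end{document}
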